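\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\newcommand{\Off}{\Omega_{f\!f}}
\newcommand{\Ofl}{\Omega_{fl}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of Global Convergence in Output Feedback Formation
Maneuver Control of High-order Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Fang and Xie on semi-global output
feedback formation maneuver control of agents with high-order integrator
dynamics. A short proof is given that covers both follower controllers of
that theorem at once. The signum term is used only against the desired
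inputs of the leaders, and all transients are absorbed by one scalar
differential inequality. No bound on the actual inputs of the leaders,
composite Lyapunov function, Schur complement, or nonsmooth stability
theorem is needed. The proof also yields a stronger conclusion. For a
localizable formation and bounded desired inputs, under the gain conditions
of Fang and Xie, the tracking errors converge exponentially from every
initial state. The switching gain may be lowered to an explicit value that
does not depend on the initial state.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{team} of mobile agents that travels among obstacles has to
translate, rotate, rescale, and reshape its formation. In leader-follower
formation maneuver control, these maneuvers are known only to the leaders,
and linear constraints tie the desired positions of the followers to those
of the leaders. The constraints may come from a stress matrix
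\cite{zhao,xu} or from displacement constraints \cite{rigidity}.

For high-order agents, two kinds of design can be distinguished:
(i) the followers first reconstruct their desired trajectories, for example
by the recent finite-time observer in \cite{aldana}; (ii) the followers
feed back the violation of the constraints directly. The design of Fang and
Xie \cite{fx} is of the second kind and uses only measured outputs. Its
signum term is of the type used in tracking and containment control with
leaders of bounded input \cite{li1,li2}. Their main result
\cite[Theorem~3]{fx} states that all tracking errors converge to zero
semi-globally.

The proof in \cite{fx}, which is the only one known to the present author,
is long for three reasons. First, the signum term is made to dominate the
actual inputs of the leaders. These inputs are therefore bounded through a
Jordan decomposition, and the bound depends on the initial state. Second,
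estimation and tracking errors are placed in composite Lyapunov functions,
whose weights are tuned by Schur complements. Third, convergence is deduced
from set-valued Lie derivatives and a nonsmooth stability theorem.

All three steps can be removed. The input of a leader is its desired input
plus an exponentially decaying transient. Only the desired input has to be
dominated. The transient enters the follower dynamics additively, as the
estimation errors do, and one estimate disposes of both, however large they
are initially. The contributions are the following.
\begin{enumerate}[(i)]
\item A self-contained proof of \cite[Theorem~3]{fx} is given for both
follower controllers. It consists of one triangular linear system and two
applications of an elementary lemma.
\item Under the same hypotheses, semi-global asymptotic convergence is
improved to exponential convergence from every initial state.
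\item The lower bound on the switching gain is relaxed to one that depends
only on the formation and on the bound for the desired inputs. For these
controllers, it cannot be lowered further if all desired trajectories
obeying that bound are to be tracked.
\end{enumerate}
The quadratic form used for the followers and the way the signum term
dominates a bounded input come from \cite{li1,li2} and are also used in
\cite{fx}. The lemma is a standard input-to-state stability estimate
\cite{khalil}. What is added here is the splitting of the leaders' inputs
and the resulting organization of the proof.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main}
contains the proof. Section~\ref{sec:comp} compares it with earlier
arguments. Section~\ref{sec:ex} examines the switching gain in two
examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Statement}\label{sec:pre}

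Inequalities between symmetric matrices are meant in the sense of quadratic
forms, and $S>0$ includes the symmetry of $S$. For a matrix $R$,
$\|R\|_\infty=\max_i\sum_j|R_{ij}|$. A signal $z$ is said to \emph{decay}
if $\|z(t)\|_2\le\kappa e^{-\mu t}$ for all $t\ge0$ and some
$\kappa,\mu>0$. Sums and constant linear images of decaying signals decay.

Kronecker products with identity matrices are suppressed. On a vector
stacked over agents, a network matrix such as $R$ or $M$ below acts as
$R\otimes I$ or $M\otimes I$, and a single-agent matrix such as $A$ acts as
$I\otimes A$. Matrices of different kinds commute: both $RA$ and $AR$ stand
for $R\otimes A$.

\begin{lemma}\label{lem}
Let $S>0$ and $SF+F^\top S<0$. Let $z$ be locally absolutely continuous on
$[0,\infty)$ and satisfy, almost everywhere,
\begin{equation}
\dot z=Fz+\phi+d,\qquad z^\top S\phi\le0,
\end{equation}
for some signals $\phi$ and $d$. If $d$ decays, then $z$ decays.
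\end{lemma}

\begin{proof}
Take $\alpha>0$ so small that $SF+F^\top S\le-2\alpha S$ and
$d^\top Sd\le\kappa e^{-2\alpha t}$ for some $\kappa$. Put $V=z^\top Sz$.
Since $2z^\top Sd\le\alpha V+\alpha^{-1}d^\top Sd$, almost everywhere
\[
\dot V\le-2\alpha V+2z^\top Sd\le-\alpha V+\alpha^{-1}\kappa e^{-2\alpha t}.
\]
Multiplying by $e^{\alpha t}$ and integrating gives
$V(t)\le(V(0)+\kappa\alpha^{-2})e^{-\alpha t}$.
\end{proof}

\subsection{Formation and Follower Matrix}

The leaders are $\mathcal V_l=\{1,\dots,n_l\}$ and the followers are
$\mathcal V_f=\{n_l+1,\dots,n\}$. The subscripts $l$ and $f$ denote
stacking over these sets. Agent $i$ has a nominal position
$r_i\in\mathbb R^3$. Each follower $i$ has weights $w_{ij}$ of arbitrary
sign, zero unless $j$ is a neighbor of $i$, with
$\sum_jw_{ij}(r_i-r_j)=\mathbf 0$. The follower matrix
$\Omega_f=[\,\Ofl\ \ \Off\,]$ is defined by
\begin{equation}\label{eq:omega}
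(\Omega_f\xi)_i=\sum_{j=1}^nw_{ij}(\xi_i-\xi_j),\qquad i\in\mathcal V_f.
\end{equation}
Its rows sum to zero.

\begin{assumption}\label{as1}
The nominal formation is localizable, that is, $\Off$ is nonsingular.
\end{assumption}

\begin{remark}\label{rem:loc}
In \cite{fx}, a rigidity condition is assumed in order to secure
Assumption~\ref{as1}. The gain conditions of \cite[Theorem~3]{fx} are
stated in terms of $\Off^{-1}$, so Assumption~\ref{as1} holds in every
instance of that theorem. No rigidity theory is used below.
\end{remark}

Put $R=\Off^{-1}\Ofl$. The desired positions are
\begin{equation}
p_i^*(t)=a(t)Q(t)g_i(t)+b(t),\qquad i=1,\dots,n,
\end{equation}
with scale $a(t)\in\mathbb R$, rotation $Q(t)\in SO(3)$, translation
$b(t)\in\mathbb R^3$, and a shape $g(t)$ satisfying
$\Omega_fg(t)=\mathbf 0$. By \eqref{eq:omega},
$\Omega_fp^*=aQ\,\Omega_fg=\mathbf 0$. Hence
\begin{equation}\label{eq:target}
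p_f^*=-Rp_l^*.
\end{equation}

\subsection{Control Objective}

Agent $i$ obeys $p_i^{(m)}=u_i$ in $\mathbb R^3$, where $m\ge1$. Let $x_i$
stack $p_i,\dot p_i,\dots,p_i^{(m-1)}$, and define $x_i^*$ from $p_i^*$ in
the same way. Then
\begin{equation}\label{eq:plant}
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,
\end{equation}
where $y_i\in\mathbb R^q$ is the measured output and
\[
A=\begin{bmatrix}\mathbf 0&I_{m-1}\\0&\mathbf 0\end{bmatrix}\otimes I_3,
\qquad B=[0,\dots,0,1]^\top\otimes I_3 .
\]

\begin{defn}\label{def}
The tracking errors are $x_l-x_l^*$ and $x_f+Rx_l$. Following \cite{fx},
formation maneuver control is \emph{semi-global} if they tend to zero
whenever the leaders start in a prescribed bounded set, on which the gains
may depend. It is called \emph{global and exponential} if, for fixed gains,
they decay along every solution from every initial state of the agents and
their observers.
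\end{defn}

By \eqref{eq:target}, $x_f-x_f^*=(x_f+Rx_l)-R(x_l-x_l^*)$, so $x_i-x_i^*$
then converges in the same sense for every agent.

\section{Analysis of the Leader and Follower Controllers}\label{sec:main}

Each agent runs an observer with state $\eta_i\in\mathbb R^{3m}$ and
estimation error $\eps_i=\eta_i-x_i$. As in \cite{fx}, the gain matrices
are obtained from $H>0$ and $P>0$ by
\begin{align}
L&=-H^{-1}C^\top, & A^\top H+HA-2C^\top C&<0,\label{eq:L}\\
K&=-B^\top P^{-1}, & AP+PA^\top-2BB^\top&<0.\label{eq:K}
\end{align}
After the second inequality is multiplied by $P^{-1}$ on both sides, the
two inequalities read
\begin{align}
H(A+LC)+(A+LC)^\top H&<0,\label{eq:lyapL}\\
P^{-1}(A+BK)+(A+BK)^\top P^{-1}&<0.\label{eq:lyapK}
\end{align}

\subsection{The Leaders}

\begin{assumption}\label{as2}
Each leader $i$ knows its desired trajectory $p_i^*$, which is $m$ times
differentiable. The desired input $u_i^*={p_i^*}^{(m)}$ satisfies
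$\|u_i^*(t)\|_2\le\gamma_m$ for all $t\ge0$.
\end{assumption}

This is part of \cite[Assumption~2]{fx}. It makes $x_l^*$ locally
Lipschitz, with $\dot x_l^*=Ax_l^*+Bu_l^*$. Leader $i$ uses
\begin{equation}\label{eq:leader}
\begin{aligned}
\dot\eta_i&=A\eta_i+Bu_i+L(C\eta_i-y_i),\\
u_i&=K_0(\eta_i-x_i^*)+u_i^*,
\end{aligned}
\end{equation}
where $K_0=[\beta_0,\dots,\beta_{m-1}]\otimes I_3$. Thus
$A+BK_0=W_1\otimes I_3$, where $W_1$ is the companion matrix with last row
$[\beta_0,\dots,\beta_{m-1}]$. With $s_l=\eta_l-x_l^*$, the inputs of the
leaders split as
\begin{equation}\label{eq:split}
u_l=u_l^*+K_0s_l .
\end{equation}

\begin{theorem}\label{th:leader}
Let Assumption~\ref{as2} and \eqref{eq:L} hold, and let $W_1$ be Hurwitz.
Then $\eps_l$ and $s_l$ decay under \eqref{eq:leader}.
\end{theorem}

\begin{proof}
By \eqref{eq:plant} and \eqref{eq:leader},
\[
\dot\eps_l=(A+LC)\eps_l,\qquad \dot s_l=(A+BK_0)s_l+LC\eps_l .
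\]
This linear system is block triangular. Its diagonal blocks are Hurwitz by
\eqref{eq:lyapL} and the hypothesis on $W_1$.
\end{proof}

\subsection{The Followers}

The two follower controllers of \cite[Theorem~3]{fx} take their weights
from $\Off^{-1}\Omega_f$ and from $\Off^\top\Omega_f$, respectively. Both
matrices have the form $M[\,R\ \ I\,]$ with $M>0$, namely
\begin{equation}\label{eq:M}
M=I\qquad\text{or}\qquad M=\Off^\top\Off .
\end{equation}
Fix either choice, and let $-\tilde w_{ij}$ be the entry of $M[\,R\ \ I\,]$
that belongs to follower $i$ and agent $j\ne i$. Follower $i$ uses
\begin{equation}\label{eq:follower}
\begin{aligned}
\dot\eta_i&=A\eta_i+Bu_i+L(C\eta_i-y_i)\\
&\quad+c_1L\sum_{j\ne i}\tilde w_{ij}[C(\eta_i-\eta_j)-(y_i-y_j)],\\
u_i&=c_1\theta_i+c_2\sgn(\theta_i),\quad
\theta_i=K\sum_{j\ne i}\tilde w_{ij}(\eta_i-\eta_j),
\end{aligned}
\end{equation}
where $\sgn$ acts componentwise.

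Let $\Sgn$ be the set-valued signum, with $\Sgn(0)=[-1,1]$. A
\emph{solution} is a locally absolutely continuous pair $(x,\eta)$ that
satisfies \eqref{eq:plant}, \eqref{eq:leader}, and \eqref{eq:follower}
almost everywhere, with $\sgn(\theta)$ replaced by some $v\in\Sgn(\theta)$.
Every such $v$ satisfies $\theta^\top v=\|\theta\|_1$. All Filippov
solutions are included, because $\Sgn$ contains $\sgn$ and is upper
semicontinuous with compact convex values. A differential equation with a
measurable, locally bounded right side has a Filippov solution from every
initial state \cite{filippov}. Here the right side grows at most linearly
in the state, so solutions extend to $[0,\infty)$.

Put $s_f=\eta_f+R\eta_l$. The rows of $M[\,R\ \ I\,]$ sum to zero, so the
sums $\sum_{j\ne i}\tilde w_{ij}(\xi_i-\xi_j)$ stack to $M(\xi_f+R\xi_l)$.
Therefore \eqref{eq:follower} becomes
\begin{equation}\label{eq:stack}
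\begin{aligned}
\dot\eta_f&=A\eta_f+Bu_f+LC\eps_f+c_1MLC(\eps_f+R\eps_l),\\
u_f&=c_1\theta+c_2v,\qquad\theta=MKs_f .
\end{aligned}
\end{equation}

\begin{theorem}\label{th:follower}
In addition to the hypotheses of Theorem~\ref{th:leader}, let
Assumption~\ref{as1} and \eqref{eq:K} hold, and let
\begin{equation}\label{eq:gains}
c_1\ge1/\lambda_{\min}(M),\qquad c_2\ge\|R\|_\infty\gamma_m .
\end{equation}
Then $\eps_f$ and $s_f$ decay along every solution.
\end{theorem}

\begin{proof}
Subtracting \eqref{eq:plant} from \eqref{eq:stack} gives
\[
\dot\eps_f=(A+LC)\eps_f+\underbrace{c_1MLC\eps_f}_{\phi_1}
+\underbrace{c_1MLCR\eps_l}_{d_1}.
\]
The signal $d_1$ decays by Theorem~\ref{th:leader}, and $HL=-C^\top$ gives
\[
\eps_f^\top H\phi_1=-c_1(C\eps_f)^\top M(C\eps_f)\le0 .
\]
By \eqref{eq:lyapL}, Lemma~\ref{lem} applies with $F=A+LC$ and $S=H$. Hence
$\eps_f$ decays.

Next, \eqref{eq:leader}, \eqref{eq:split}, and \eqref{eq:stack} give
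$\dot s_f=(A+BK)s_f+\phi_2+d_2$, where
\begin{equation}\label{eq:key}
\begin{aligned}
\phi_2&=B(u_f-Ks_f+Ru_l^*),\\
d_2&=RBK_0s_l+(I+c_1M)LC(\eps_f+R\eps_l).
\end{aligned}
\end{equation}
The signal $d_2$ decays because $s_l$, $\eps_l$, and $\eps_f$ do. Take
$F=A+BK$ and $S=M\otimes P^{-1}$. Then $SF+F^\top S$ is the Kronecker
product of $M>0$ with the matrix in \eqref{eq:lyapK}, so it is negative
definite. Since $B^\top Ss_f=-\theta$ and $Ks_f=M^{-1}\theta$,
\begin{align*}
s_f^\top S\phi_2
&=-\theta^\top(c_1I-M^{-1})\theta-c_2\|\theta\|_1-\theta^\top Ru_l^*\\
&\le(\|R\|_\infty\gamma_m-c_2)\|\theta\|_1\le0,
\end{align*}
by \eqref{eq:gains} and $\|Ru_l^*\|_\infty\le\|R\|_\infty\gamma_m$.
Lemma~\ref{lem} shows that $s_f$ decays.
\end{proof}

The main theorem now follows.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $M$ be either matrix
in \eqref{eq:M}. The controllers \eqref{eq:leader} and \eqref{eq:follower}
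achieve global and exponential formation maneuver control of
\eqref{eq:plant} provided that
\begin{enumerate}[1)]
\item $W_1$ is Hurwitz;
\item $L$ and $K$ satisfy \eqref{eq:L} and \eqref{eq:K} with $H,P>0$;
\item $c_1$ and $c_2$ satisfy \eqref{eq:gains}.
\end{enumerate}
In particular, condition 3) holds for both choices of $M$ if
\begin{equation}\label{eq:old}
c_1>\max\Big\{1,\frac1{\lambda_{\min}(\Off^\top\Off)}\Big\},\qquad
c_2\ge n_l\sigma\gamma_u,
\end{equation}
where $\sigma=\max_{i,j}|R_{ij}|$ and $\gamma_u$ is any number with
$\gamma_u\ge\gamma_m$.
\end{theorem}

\begin{proof}
The tracking errors
\[
x_l-x_l^*=s_l-\eps_l,\qquad x_f+Rx_l=s_f-\eps_f-R\eps_l
\]
decay by Theorems~\ref{th:leader} and~\ref{th:follower}. Condition
\eqref{eq:old} implies \eqref{eq:gains} because
$\|R\|_\infty\le n_l\sigma$.
\end{proof}

\begin{remark}
The gain conditions of \cite[Theorem~3]{fx} are exactly 1), 2), and
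\eqref{eq:old}. The Appendix of \cite{fx} defines $\gamma_u$ as $\gamma_m$
plus a nonnegative multiple of a bound on the initial errors of the
leaders, so $\gamma_u\ge\gamma_m$. Hence Theorem~\ref{th:main} contains
\cite[Theorem~3]{fx} in full, including the case $c_2=n_l\sigma\gamma_u$.
\end{remark}

\section{Comparison with Existing Proofs}\label{sec:comp}

The closest arguments are those of \cite{fx} and \cite[Theorem~1]{li2}. The
latter treats containment control by state feedback and assumes a bound on
the actual inputs of the leaders. It uses the quadratic form
$M\otimes P^{-1}$, with $M$ a block of the graph Laplacian, and the last
inequality in the proof of Theorem~\ref{th:follower} is essentially its
computation. The variable $s_f$ already appears in the change of
coordinates of \cite{fx}. Treating the observer before the controller is
the classical separation idea; see \cite{cao} for a recent distributed
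version with sliding mode control. Estimates in the spirit of
Lemma~\ref{lem} are developed for general Lur'e inclusions in
\cite{guiver}. There are four differences from the proof in \cite{fx}.

(i) \emph{The inputs of the leaders.} In \cite{fx}, all of $Ru_l$ is
compared with the signum term. This requires a uniform bound on $u_l$,
which is derived in an appendix from a Jordan form and an estimate of its
exponential. In \eqref{eq:key}, the transient $RBK_0s_l$ is one more
summand of $d_2$. The appendix is no longer needed, and the restriction on
the initial state disappears with it.

(ii) \emph{The cross terms.} In \cite{fx}, the leaders and the followers
each have a composite Lyapunov function with a free weight. Both weights
are chosen through Schur complements, the second after an orthogonal
diagonalization, and the two functions are then added. Here each error is
driven only by errors already known to decay, so no weight is chosen and no
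block matrix is tested for definiteness.

(iii) \emph{The discontinuity.} The convergence argument uses only the
identity $\theta^\top v=\|\theta\|_1$ and the integration of a scalar
inequality. Generalized gradients and nonsmooth stability theorems do not
enter.

(iv) \emph{The two controllers.} In \cite{fx}, the computation is carried
out for $M=I$, and a further Lyapunov function is indicated for
$M=\Off^\top\Off$. The proof above uses only $M>0$ and covers both cases.

\section{Examples}\label{sec:ex}

The following examples concern the size of $c_2$. They are not needed for
Theorem~\ref{th:main}.

(i) For the formation of four leaders and three followers in
\cite[Section~V]{fx},
\[
R=\frac12\begin{bmatrix}2&-2&-1&-1\\2&0&-3&-1\\2&0&-1&-3\end{bmatrix}.
\]
Condition \eqref{eq:old} asks for $c_2\ge6\gamma_u$, where $\gamma_u$ grows
with the bound on the initial errors. By Theorem~\ref{th:main},
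$c_2=3\gamma_m$ suffices for all initial states.

(ii) The bound on $c_2$ in \eqref{eq:gains} cannot be lowered for any
localizable formation. Keep the other conditions of Theorem~\ref{th:main},
let $c_2\ge0$, and choose a follower $i$ whose row of $R$ has absolute sum
$\|R\|_\infty$. Take $a=1$, $Q=I_3$, $b=\mathbf 0$, $g_f=-Rg_l$, and
\[
g_j(t)=r_j-\gamma_m\sgn(R_{ij})\cos(t-m\pi/2)\,[1,0,0]^\top
\]
for $j\in\mathcal V_l$. Assumption~\ref{as2} holds, and the first component
of ${p_i^*}^{(m)}$ is $\|R\|_\infty\gamma_m\cos t$. Suppose that the
tracking errors tend to zero along some solution. The decay of $\eps_l$ and
$\eps_f$ was proved without using $c_2$, so $s_f\to\mathbf 0$ and
$\|u_i\|_\infty\le c_2+o(1)$. For fixed $h>0$, the integral of
$u_i-{p_i^*}^{(m)}$ over $[2\pi k,2\pi k+h]$ is an increment of the last
block of $x_i-x_i^*$, so it tends to zero as the integer $k$ grows. Its
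first component yields $\|R\|_\infty\gamma_m\sin h\le c_2h$. Dividing by
$h$ and letting $h\to0$ gives $c_2\ge\|R\|_\infty\gamma_m$.

\section{Conclusion}\label{sec:con}

The formation maneuver theorem of Fang and Xie has been proved by treating
the transient inputs of the leaders in the same way as the estimation
errors. For a localizable formation and bounded desired inputs, their
controllers, with gains as in Theorem~\ref{th:main}, drive the tracking
errors to zero exponentially from every initial state. The switching gain
only has to cover the desired inputs of the followers.

\end{document}
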